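# A one-pass exchange proof of the greedy approximation ratios for mobile multi-agent sensing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent sensing; Submodular functions; Greedy algorithms; Curvature; Exchange argument

## Abstract

Lee, Kim and Moon (2021) analyzed the sequential greedy algorithm for a mobile multi-agent sensing problem. Their main theorem gives the approximation ratio $1/(1+h)$, where $h=c_1c_2/(1-c_1)$. Here $c_1<1$ is a curvature, and $c_2$ measures the marginal gains that remain when the algorithm stops. We prove this theorem by replacing optimal strategies with greedy ones, one agent at a time, and bounding each loss by a chain of three inequalities. The proof avoids a step of the published argument that fails on a two-agent instance. The same chain gives the ratio $1/(1+c_1)$, and a one-line argument gives their remaining ratio $R$. Separately, using the product form of the sensing objective, we obtain the sharper ratio $1/(1+c_1c_2)$.

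## 1. Introduction

A team of mobile sensors that monitors a set of sites must decide where each member should move. Sensors watching the same site partly duplicate each other's work, so the expected number of detected events is submodular. Each sensor takes only one position, so the feasible plans form a partition matroid. A natural method is to let the sensors choose in turn, each taking the position with the largest marginal gain.

Lee et al. (2021) gave instance dependent guarantees for this method. Their main result, Theorem 2 of that paper, is the ratio $1/(1+h)$ for curvature $c_1<1$. They also give the ratio $1/(1+c_1)$ in their Lemma 2 and a ratio $R$ in their Theorem 3. The three proofs are separate. The first expands the value of the intersection of the greedy and optimal solutions in two ways, and then cancels two sums. The second works with the union of the solutions. The third is an induction on the number of agents.

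In this paper, the first two ratios come from one pass of exchanges that turns an optimal solution into the greedy solution. Every intermediate solution is feasible, so the definition of $c_1$ applies directly. Neither the intersection nor the union is needed. The cancellation step, which is invalid in general (Section 4.1), disappears as well. The third ratio needs no induction. We also recover the tightness claims, and no proof below depends on a cited result.

### 1.1. Related work

Fisher et al. (1978) proved the ratio $1/2$ for greedy maximization of a normalized monotone submodular function over a matroid. Conforti and Cornuéjols (1984) improved it to $1/(1+c)$, where $c$ is the total curvature, by estimating the value of the union of the two solutions from both sides. Rajaraman and Vaze (2018) refined that analysis with a parameter called the discriminant.

The union is usually infeasible, whereas $c_1$ is defined through gains added to feasible sets. Liu et al. (2019) studied a related *partial curvature* that involves only feasible sets. They derived greedy guarantees from it when the objective has a suitable extension to all sets.

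The device of passing through solutions that are partly greedy and partly optimal is not new. Buchbinder et al. (2015) used it for unconstrained submodular maximization. The closest precedent is Ward and Živný (2016, Section 5), who used the same intermediate solutions to analyze a greedy algorithm for $k$-submodular functions. Our contribution is to observe that this device, combined with the definition of $c_1$, proves the theorem of Lee et al. directly.

For the ratio $R$, we bound the optimum by the sum of the agents' best individual values. Lee et al. use this bound in their experiments (their Section 4.2), though not in their proof. Related bounds for string optimization appear in Li et al. (2024).

Section 2 defines the problem. Section 3 describes the algorithms and proves the ratios. Section 4 gives two families of examples, and Section 5 concludes.

## 2. Problem statement

Let $A=\{1,\dots,M\}$ be the agents and $B=\{1,\dots,N\}$ the nodes. Node $j$ lies at $v_j\in\mathbb R^2$ and has event probability $E_j$. Agent $i$ starts at $l_i^c$ and has travel limit $AL_i$, sensing radius $\delta_i$ and decay factor $\lambda_i\ge0$.

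The strategies of agent $i$ form a nonempty set $\mathcal X_i$ of pairs $(i,l)$ with $\|l-l_i^c\|\le AL_i$. Put $\mathcal X=\bigcup_i\mathcal X_i$. As in the algorithms of Lee et al., we take these sets to be finite. This only ensures that maxima exist. For infinite sets, the same proofs apply to any greedy solution and any optimal solution, with suprema in the definitions of the parameters.

Strategy $x=(i,l)$ detects an event at node $j$ with probability
$$
p(x,j)=\begin{cases}\exp(-\lambda_i\|l-v_j\|),&\|l-v_j\|\le\delta_i,\\ 0,&\text{otherwise.}\end{cases}
$$
For $S\subseteq\mathcal X$, define
$$
q_j(S)=\prod_{x\in S}\bigl(1-p(x,j)\bigr),\qquad f_j(S)=E_j\bigl(1-q_j(S)\bigr),\qquad f(S)=\sum_{j\in B}f_j(S). \tag{1}
$$
The problem is to maximize $f$ over the feasible sets
$$
\mathcal I=\{S\subseteq\mathcal X:\ |S\cap\mathcal X_i|\le1\text{ for all }i\in A\}.
$$

Write $\rho_k(S)=f(S\cup\{k\})-f(S)$. This is zero if $k\in S$. Otherwise (1) gives
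$$
\rho_k(S)=\sum_{j\in B}f_j(\{k\})\,q_j(S). \tag{2}
$$
Each $q_j(S)$ lies in $[0,1]$ and cannot increase as $S$ grows. Hence $f$ is monotone and submodular:
$$
0\le\rho_k(T)\le\rho_k(S)\le f(\{k\})\qquad\text{for } S\subseteq T\subseteq\mathcal X,\ k\in\mathcal X. \tag{3}
$$

## 3. Algorithms and approximation ratios

### 3.1. Global greedy algorithm

The global greedy algorithm starts from the empty set and runs for $M$ rounds. In each round it adds a strategy of largest marginal gain among all strategies of the agents not yet assigned. Ties are broken arbitrarily.

### 3.2. Sequential greedy algorithm

The sequential greedy algorithm treats the agents in the order $1,\dots,M$. It starts from $G_0=\varnothing$ and sets $G_t=G_{t-1}\cup\{g_t\}$, where $g_t\in\mathcal X_t$ is any strategy such that
$$
\rho_{g_t}(G_{t-1})\ge\rho_k(G_{t-1})\qquad\text{for all }k\in\mathcal X_t. \tag{4}
$$
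Its output $G=G_M$ has value
$$
f(G)=\sum_{t=1}^M\rho_{g_t}(G_{t-1}). \tag{5}
$$
A run of the global algorithm also satisfies (4), once the agents are numbered in the order in which it assigns them. Every guarantee below therefore holds for both algorithms.

### 3.3. Approximation ratio

Let $O=\{o_1,\dots,o_M\}$, with $o_t\in\mathcal X_t$, be an optimal solution. By monotonicity, one of this form exists. Assume $f(G)>0$, so that the ratios are defined. The parameters of Lee et al. are
$$
c_1=\max_{S\in\mathcal I,\ k\notin S,\ j\in B}\left(1-\frac{f_j(S\cup\{k\})-f_j(S)}{f_j(\{k\})}\right), \tag{6}
$$
$$
c_2=\frac1{f(G)}\sum_{t=1}^M\max_{k\in\mathcal X_t}\rho_k(G). \tag{7}
$$
Terms of (6) with $f_j(\{k\})=0$ have the form $0/0$ and are omitted. Thus $0\le c_1\le1$. Clearing the denominator in (6), summing over $j$ and applying (3) gives
$$
\rho_k(T)\ge(1-c_1)f(\{k\})\ge(1-c_1)\rho_k(S)\qquad\text{for } S\subseteq T\in\mathcal I,\ k\notin T. \tag{8}
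$$

**Theorem 1** (Lee et al., 2021, Theorem 2). *Suppose that $c_1<1$, and let $h=c_1c_2/(1-c_1)$. Then*
$$
\frac{f(G)}{f(O)}\ge\frac1{1+h}.
$$
*The bound is attained whenever $c_1=0$ or $c_2=0$.*

**Proof.** Turn $O$ into $G$ by replacing $o_t$ with $g_t$ for $t=1,\dots,M$. A step with $o_t=g_t$ loses nothing. In any other step, the remaining agents hold the feasible set $Z=G_{t-1}\cup\{o_{t+1},\dots,o_M\}$, and the loss in value is
$$
\begin{aligned}
\rho_{o_t}(Z)-\rho_{g_t}(Z)
&\le\rho_{o_t}(G_{t-1})-(1-c_1)\rho_{g_t}(G_{t-1})&&\text{by (3) and (8), as }g_t\notin Z,\\
&\le c_1\,\rho_{o_t}(G_{t-1})&&\text{by (4),}\\
&\le\frac{c_1}{1-c_1}\,\rho_{o_t}(G)&&\text{by (8), as }o_t\notin G.
\end{aligned}\tag{9}
$$
The losses add up to $f(O)-f(G)$, so (7) gives $f(O)-f(G)\le h\,f(G)$.

If $c_1=0$ or $c_2=0$, then $h=0$. Hence $f(G)=f(O)$, and the bound is attained. □

Lee et al. also impose $h\le1$, which makes the ratio at least $1/2$. The proof does not need this condition. The two equality cases are the ones by which they establish tightness, and both occur. We have $c_1=0$ if no node can be sensed by two different strategies, and $c_2=0$ if every $AL_i$ is zero.

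The proof uses the objective only through (3) and (8). It therefore applies to any normalized monotone submodular functions $f_j$.

**Corollary 1** (Lee et al., 2021, Lemma 2, after Conforti and Cornuéjols, 1984). *For every $c_1\in[0,1]$, we have $f(G)/f(O)\ge1/(1+c_1)$.*

**Proof.** The first two inequalities of (9) also hold when $c_1=1$. Together with (4), they bound the loss at step $t$ by $c_1\rho_{g_t}(G_{t-1})$. Sum over $t$ and use (5). □

**Theorem 2** (Lee et al., 2021, Theorem 3). *Let*
$$
m_t=\max_{k\in\mathcal X_t}f(\{k\}),\qquad R=\min_{t:\,m_t>0}\frac{\rho_{g_t}(G_{t-1})}{m_t}.
$$
*Then $f(G)/f(O)\ge R$. For the sequential algorithm and each value $R\in[1/2,1)$, the bound is asymptotically tight as $M\to\infty$. For $R=1$ it is attained.*

**Proof.** By (5) and (3),
$$
f(G)\ge R\sum_{t=1}^M m_t\ge R\sum_{t=1}^M f(\{o_t\})\ge R\,f(O).
$$
If $R=1$, this forces $f(G)=f(O)$. Section 4.2 gives the instances for $R\in[1/2,1)$. □

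For $c_1<1$, the three results together give the ratio $\max\{1/(1+c_1),\,1/(1+h),\,R\}$, which is Lemma 4 of Lee et al. This completes the proofs of their guarantees.

The next result is a supplement that determines when Theorem 1 holds with equality. Its proof is the union argument of Conforti and Cornuéjols (1984), with the product form (1) supplying the estimate needed on infeasible sets.

**Theorem 3.** *For the sensing objective (1),*
$$
\frac{f(G)}{f(O)}\ge\frac1{1+c_1c_2}.
$$
*For each $c_1\in(0,1)$, some instance and greedy run attain this bound with $c_2>0$. For the sensing objective with $c_1<1$, equality holds in Theorem 1 if and only if $h=0$.*

**Proof.** Let $D=\{t:o_t\ne g_t\}$ and fix $t\in D$. Since $g_t\notin O$ and $O\in\mathcal I$, definition (6) gives $q_j(O)\ge1-c_1$ for every $j$ with $f_j(\{g_t\})>0$. All factors in (1) lie in $[0,1]$, so $q_j(O\cup G_{t-1})\ge q_j(O)\,q_j(G_{t-1})$. Using (2), and then (4) and (3), we get
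$$
\rho_{g_t}(O\cup G_{t-1})\ge(1-c_1)\rho_{g_t}(G_{t-1})\ge(1-c_1)\rho_{o_t}(G).
$$
Building $O\cup G$ one element at a time, first from $O$ and then from $G$, gives
$$
f(O)+(1-c_1)\sum_{t\in D}\rho_{o_t}(G)\ \le\ f(O\cup G)\ \le\ f(G)+\sum_{t\in D}\rho_{o_t}(G).
$$
Hence $f(O)-f(G)\le c_1c_2f(G)$ by (7). Section 4.1 gives the instances that attain this bound.

Finally, if $h>0$, then $c_1c_2=(1-c_1)h<h$, so the inequality in Theorem 1 is strict. The case $h=0$ is part of Theorem 1. □

By (3), (4) and (5), we always have $c_2\le1$. Thus, for the sensing objective, Theorem 3 is also at least as strong as Corollary 1.

## 4. Examples

In both families below, $E_j=1$, $AL_i=\delta_i=1$ and $\lambda_i=-\ln r$, where $0<r<1$. An agent may move to any integer point within its travel limit. It detects an event with probability $1$ at distance $0$, with probability $r$ at distance $1$, and with probability $0$ at greater distances.

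### 4.1. Small instances

Place two nodes at $(-2,0)$ and $(2,0)$. Let agent 1 start at $(0,0)$ and agent 2 at $(-4,0)$. Only three strategies have positive value:
$$
a=(1,(-1,0)),\qquad b=(1,(1,0)),\qquad s=(2,(-3,0)).
$$
Strategies $a$ and $s$ sense the first node, and $b$ senses the second, each with probability $r$.

The algorithm may return $G=\{a,s\}$, of value $2r-r^2$. The optimum is $O=\{b,s\}$, of value $2r$. Here $c_1=r$ and $c_2f(G)=\rho_b(G)=r$. Therefore
$$
f(O)-f(G)=r^2=c_1c_2f(G),
$$
and Theorem 3 holds with equality.

This instance also exposes the gap in the published proof of Theorem 1. The last step in display (10) of Lee et al. requires
$$
\sum_{k\in O\setminus G}\rho_k(G)\le\sum_{k\in G\setminus O}\rho_k(G\setminus\{k\}).
$$
Take $r=1/2$. Then $c_1=1/2$ and $h=2/3$, so their hypotheses hold. However, the left side is $1/2$ and the right side is $1/4$. The tie between $a$ and $b$ is not the cause: setting $E_2=4/5$ removes it, and the two sides become $2/5$ and $1/4$.

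The step fails because an agent's greedy choice need not remain its best choice after later agents have moved. The chain (9) avoids this difficulty by applying the greedy rule only at $G_{t-1}$, where the choice was made.

### 4.2. Large instances

Let $r\in[1/2,1)$ and $M\ge2$. For $t=1,\dots,M$, place node $t$ at $(3t,0)$ and let agent $t$ start at $(3t-2,0)$. Agent $t$ can sense node $t$ only from $(3t-1,0)$, where it does so with probability $r$. If $t\ge2$, it can instead sense node $t-1$, and it does so with probability $1$ by moving onto that node. It can sense no other node, and no position senses two nodes. Thus $m_1=r$, and $m_t=1$ for $t\ge2$.

Agent 1 chooses to sense node 1. Suppose that each agent $i<t$ has chosen to sense node $i$. Then agent $t$ gains $r$ by sensing node $t$, and at most $1-r\le r$ otherwise. The sequential algorithm may therefore assign every agent $t$ to node $t$, and it must do so if $r>1/2$. This run has $R=r$ and $f(G)=Mr$.

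Moving each agent $t\ge2$ onto node $t-1$ shows that $f(O)\ge M-1$. Consequently,
$$
R\le\frac{f(G)}{f(O)}\le\frac{M}{M-1}\,R,
$$
and the ratio tends to $R$ as $M\to\infty$.

This construction realizes the shifted assignment of Lee et al., which they define through abstract set functions, within the geometric sensing model. If $N\gg M$ is required, split each node of either family into many coincident nodes that share its weight equally. This changes none of $f$, $c_1$, $c_2$ and $R$.

## 5. Conclusions

When the optimal strategies are replaced in greedy order, the exchange of $o_t$ for $g_t$ loses at most $c_1\rho_{o_t}(G_{t-1})$. Comparing this quantity with the gain of $o_t$ at the final solution gives $1/(1+h)$ for $c_1<1$. Comparing it with the greedy gain gives $1/(1+c_1)$. Both guarantees thus follow from one estimate, valid for any sum of normalized monotone submodular functions with one choice per agent. For the sensing objective, the product form further gives the tight ratio $1/(1+c_1c_2)$.

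## References

Buchbinder, N., Feldman, M., Naor, J., Schwartz, R., 2015. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM Journal on Computing 44 (5), 1384–1402.

Conforti, M., Cornuéjols, G., 1984. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. Discrete Applied Mathematics 7 (3), 251–274.

Fisher, M.L., Nemhauser, G.L., Wolsey, L.A., 1978. An analysis of approximations for maximizing submodular set functions II. Mathematical Programming Study 8, 73–87.

Lee, J., Kim, G., Moon, I., 2021. A mobile multi-agent sensing problem with submodular functions under a partition matroid. Computers & Operations Research 132, 105265.

Li, B., Van Over, B., Chong, E.K.P., Pezeshki, A., 2024. On bounds for greedy schemes in string optimization based on greedy curvatures. arXiv:2404.06669.

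Liu, Y., Chong, E.K.P., Pezeshki, A., 2019. Improved bounds for the greedy strategy in optimization problems with curvature. Journal of Combinatorial Optimization 37 (4), 1126–1149.

Rajaraman, N., Vaze, R., 2018. Submodular maximization under a matroid constraint: asking more from an old friend, the greedy algorithm. arXiv:1810.12861.

Ward, J., Živný, S., 2016. Maximizing $k$-submodular functions and beyond. ACM Transactions on Algorithms 12 (4), Article 47. arXiv:1409.1399.
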